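# PPT entanglement cost of circuit-prepared states is EXP-hard to estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of ebits needed to prepare a bipartite state is a basic measure of its entanglement. When completely positive-partial-transpose (PPT) preserving operations are free and no error is tolerated, this cost is given by a semi-definite program of size polynomial in the dimension. In this paper, we limit how much further it can be simplified. Fix $\varepsilon\in(0,1)$, and suppose we are given a classical circuit that samples Pauli noise on $n$ ebits. We prove that it is EXP-complete to decide whether the noisy state costs at least $n^{1-\varepsilon}$ ebits per copy, even with vanishing error, or at most $2^{-n^{1-\varepsilon}}$, even with zero error. Hence every deterministic algorithm that estimates either cost from the circuit within $n^{1-\varepsilon}$ ebits needs worst-case time $2^{n^{\Omega(1)}}$. Unless PSPACE = EXP, no formula that can be evaluated from the density matrix in polylogarithmic space achieves this accuracy. For the zero-error cost, hardness persists for short-range noise on a square lattice. The proof embeds multipartite no-signalling correlations in the geometry of PPT states.

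---

*Introduction.*—The entanglement cost of a state is the rate at which two distant parties must spend ebits in order to create it [1]. Under local operations and classical communication it is NP-hard to compute [2]. A more tractable theory results from allowing all channels that completely preserve positivity of the partial transpose (C-PPT-P channels) [3]. Audenaert, Plenio, and Eisert [4] showed that the zero-error cost under these channels equals the logarithmic negativity [5] for a large class of states.

Wang and Wilde [6] introduced a semi-definite program, the $\kappa$-entanglement, which controls the one-shot zero-error cost of every state. Their further claim that it is additive was refuted by Lami, Mele, and Regula [7], who computed the asymptotic cost by a hierarchy of such programs. No fixed level of that hierarchy is always exact [8], but Mele, Sen, and Lami [9] recently proved that level $\lfloor D/2\rfloor$ is, where $D$ is the total dimension.

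One might hope to simplify the cost further in two ways:

1. The optimization might be replaced, at least approximately, by an explicit expression resembling the negativity. For typical states the negativity itself performs well [10], and the counterexamples of [8] concern only one particular hierarchy.
2. Time polynomial in $D$ is exponential in the number of qubits. States of physical interest usually have short descriptions, and a rough estimate of their cost might be available much faster.

In this paper, we show that the second hope fails unconditionally for deterministic algorithms. The first fails for all formulas that can be evaluated in polylogarithmic space, unless PSPACE = EXP. Both statements hold for Bell-diagonal states of $n$ qubit pairs and allow an error of $n^{1-\varepsilon}$ ebits, although the cost never exceeds $n$. Both also cover the standard cost, in which a vanishing error is permitted.

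Earlier hardness results for entanglement concern separability and measures built from it, for explicit matrices [2] and for circuits [11]. The PPT relaxation is designed to remove that source of difficulty. Our starting point is instead the theorem of Kalai, Raz, and Rothblum [12] that games with many no-signalling players capture deterministic exponential time, EXP. This is the only substantial outside result that we use. Complete proofs are in the Supplemental Material.

We first fix notation. Logarithms are binary, $X^\Gamma$ is the partial transpose of $X$, and $\widehat X:=X/\|X\|_1$. We write $\pm X\le Y$ for $-Y\le X\le Y$. Let $E^{(1),\delta}(\rho)$ be the least $\log d$ such that a C-PPT-P channel maps a maximally entangled state of Schmidt rank $d$ to a state $\tau$ with $\frac12\|\tau-\rho\|_1\le\delta$. The exact and vanishing-error costs are
$$
E_{\rm PPT}(\rho):=\limsup_{\nu\to\infty}\tfrac1\nu E^{(1),0}(\rho^{\otimes\nu}),\qquad
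E_C(\rho):=\lim_{\delta\downarrow0}\limsup_{\nu\to\infty}\tfrac1\nu E^{(1),\delta}(\rho^{\otimes\nu}).
$$
The logarithmic negativity is $E_N(\rho):=\log\|\rho^\Gamma\|_1$, and the $\kappa$-entanglement is
$$
E_\kappa(\rho):=\log\min\{\operatorname{Tr}S:\ \pm\rho^\Gamma\le S,\ S^\Gamma\ge0\}.
$$
For states of $n$ qubit pairs it is known [4, 6, 7] that
$$
\max\{E_N,E_C\}\le E_{\rm PPT}\le E_\kappa\le n. \tag{1}
$$

For a label $e=(x,z)\in\{0,1\}^{2n}$, let $\Phi_e$ be the state obtained from $n$ ebits by applying $X^xZ^z$ on Alice's side. A *sampler* for a Bell-diagonal state $\sum_eP(e)\Phi_e$ is a Boolean circuit that outputs $e$ with probability $P(e)$ on uniformly random input.

*Witnesses for the cost.*—Our lower bounds combine the dual programs of [7] with the tempering idea of Lami and Regula [13].

**Proposition 1.** *Let $W$ and $Y$ be Hermitian, with $\pm W^\Gamma\le Y$ and $\operatorname{Tr}[W\rho]>0$. Then*
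$$
E_{\rm PPT}(\rho)\ge\log\operatorname{Tr}[W\rho]-\log\|Y^\Gamma\|_\infty .
$$
*If $\operatorname{Tr}[W\rho]=\|W\|_\infty=1$, the same bound holds for $E_C(\rho)$.*

The next result converts a set of Bell labels into a state. The negativity of the state can be made small, while its cost reflects the structure of the set.

**Proposition 2.** *Let $g:\{0,1\}^{2n_1}\to\{0,1\}^{2n_0}$ be injective, and set $\Pi_g:=\sum_y\Phi_{g(y)}$. Let $M\ge0$ be an integer and $t:=M+n_1-n_0$. There is a Bell-diagonal state $\rho$ of $n=n_0+n_1+2M+1$ pairs such that*
$$
\begin{aligned}
E_N(\rho)&\le\log(1+2^t),\\
E_C(\rho)&\ge t-\log\|Y^\Gamma\|_\infty &&\text{whenever }Y\ge\Pi_g,\\
E_\kappa(\rho)&\le\log(1+2^t\operatorname{Tr}T)&&\text{whenever }T\ge\widehat\Pi_g,\ T^\Gamma\ge0 .
\end{aligned}
$$
*It has a sampler consisting of a circuit for $g$ and $O(n)$ further gates.*

For example, take $n_1=0$, $n_0=M+b$, and $Y=\Pi_g$. This gives states of $3M+b+1$ pairs with $E_C\ge M$ and $E_N\le2^{1-b}$. Since $E_N$ bounds distillable entanglement, these states display a strong form of the irreversibility found in [14].

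*No-signalling games.*—Consider $k$ players who each receive one bit and return one bit. A strategy $p(a|q)$ is *no-signalling* if the marginal of every subset of players depends only on the questions of that subset.

A *flat game* with integer parameter $\mu$ consists of a nonempty set $\mathcal Q\subseteq\{0,1\}^k$ and sets $\mathcal A_q\subseteq\{0,1\}^k$ of size $2^{k-\mu}$, one for each $q\in\mathcal Q$. The referee draws $q$ uniformly from $\mathcal Q$ and accepts if $a\in\mathcal A_q$. Let $\omega$ be the largest acceptance probability of a no-signalling strategy. We call the game *evenly winnable* if some no-signalling strategy is uniform on $\mathcal A_q$ for every $q\in\mathcal Q$.

The central step of the paper is the following embedding.

**Proposition 3.** *For every flat game and $\eta\in(0,1)$, there is a Bell-diagonal projector $\Pi$ on $O(k^2\log(2k/\eta))$ pairs with these properties:*

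*(a) If the game is evenly winnable, some $Y\ge\Pi$ has $\|Y^\Gamma\|_\infty\le e^\eta2^{-\mu}$.*

*(b) Some $T\ge\widehat\Pi$ has $T^\Gamma\ge0$ and $\operatorname{Tr}T\le e^\eta2^\mu\omega$.*

Each player's question and answer are stored in the signs of three registers. Partial transposition shrinks the observables that involve the answer. It greatly enlarges the one that involves the question alone. The no-signalling conditions say exactly that observables of the second kind are absent. A strategy therefore yields $Y$, and a dual solution of the linear program for $\omega$ yields $T$.

Games of this special form are already hard.

**Proposition 4.** *For every $\mathcal L\in\mathrm{EXP}$, a polynomial-time algorithm maps a word $\xi$ to a flat game with $1\le\mu\le k$ and a positive integer $J\le\operatorname{poly}(|\xi|)$. If $\xi\in\mathcal L$, the game is evenly winnable. Otherwise $\omega\le1-1/(2J)$. The algorithm also outputs a circuit that maps the bit strings of some fixed length bijectively onto $\{(q,a):q\in\mathcal Q,\ a\in\mathcal A_q\}$.*

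*Hardness of the entanglement cost.*—Combining these propositions and taking tensor powers gives our main result.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given a sampler for a Bell-diagonal state $\rho$ of $n$ pairs, the promise problem of distinguishing*
$$
\text{(i) }\ E_C(\rho)\ge n^{1-\varepsilon}\qquad\text{from}\qquad\text{(ii) }\ E_\kappa(\rho)\le2^{-n^{1-\varepsilon}}
$$
*is EXP-complete under polynomial-time many-one reductions. This holds even if the sampler has at most $n^2$ gates and $E_N(\rho)\le2^{-n^{1-\varepsilon}}$ in both cases.*

The theorem applies to every quantity between $E_C$ and $E_\kappa$. This includes the exact cost and, by [15], the costs with a correlated catalyst.

For the exact cost, much simpler noise suffices. In a *lattice noise model*, each cell of a finite square grid holds at most $C_0$ ebits and at most $C_0$ independent random bits, where $C_0$ is a sufficiently large absolute constant. The Pauli error in a cell is a function of the bits in that cell and its four neighbors. The function may vary from cell to cell. Such states can be prepared by geometrically local circuits of constant depth.

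**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Given a lattice noise model on $n$ ebits, it is EXP-complete to distinguish $E_{\rm PPT}\ge n^{1-\varepsilon}$ from $E_\kappa\le2^{-n^{1-\varepsilon}}$, even if $E_N\le2^{-n^{1-\varepsilon}}$ in both cases.*

Because EXP provably contains intractable problems, we obtain lower bounds that rest on no conjecture. In the next two statements, $E$ is any function with $E_C\le E\le E_\kappa$.

**Proposition 5 (No fast algorithm).** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that no deterministic algorithm estimates $E$ from a sampler within $n^{1-\varepsilon}$ in time $2^{n^c}\operatorname{poly}(\text{input length})$. Moreover, for some constant $c'$, no deterministic polynomial-time algorithm achieves error $n/(\log n)^{c'}$. Both claims also hold for $E_{\rm PPT}$ and $E_\kappa$ on lattice noise models.*

**Proposition 6 (No parallel formula).** *Fix $\varepsilon\in(0,1)$. Unless PSPACE = EXP, no algorithm with workspace $\operatorname{polylog}D$ estimates $E$ within $(\log D)^{1-\varepsilon}$ from a $D\times D$ Bell-diagonal density matrix with $O(\log D)$-bit entries.*

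Proposition 6 covers all uniform Boolean circuits of polylogarithmic depth [16]. On Bell-diagonal states it covers the negativity, as well as the multinegativities of [8] with polylogarithmically many iterations of $X\mapsto|X^\Gamma|$.

*Conclusions.*—The exact PPT entanglement cost can be computed in time polynomial in the dimension [7, 9]. We have shown that, for states specified by circuits, the resulting exponential running time cannot be reduced below $2^{n^{\Omega(1)}}$ by any deterministic algorithm. Neither tolerating errors in the preparation nor accepting a very rough estimate removes this obstacle.

Two questions remain open. We do not know whether EXP-hardness persists for an error of $cn$ ebits, with $c>0$ constant. Our lattice construction also concerns only the exact cost, and it would be interesting to extend it to $E_C$.

---

# Supplemental Material

We prove the statements of the main text in the order in which they appear.

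## I. Witnesses for the PPT entanglement cost

We use two elementary facts. If $\pm A\le B$ and $\pm A'\le B'$, then
$$
\operatorname{Tr}[AA']\le\operatorname{Tr}[BB'],\qquad \pm A\otimes A'\le B\otimes B'. \tag{S1}
$$
The first follows by expanding $\operatorname{Tr}[(B-A)(B'+A')]+\operatorname{Tr}[(B+A)(B'-A')]\ge0$. The second follows, as in [6], by adding suitable pairs of the four positive operators $(B\pm A)\otimes(B'\pm A')$.

**Proof of Proposition 1.** Suppose that a C-PPT-P channel $\Lambda$ maps the maximally entangled state of Schmidt rank $d$ to a state $\tau$ on $\nu$ copies of the system. The map $\Lambda':=\Gamma\circ\Lambda\circ\Gamma$ is positive, and $\tau^\Gamma=\Lambda'(F/d)$, where $F$ is the swap. Hence $S:=\Lambda'(I/d)$ satisfies $\pm\tau^\Gamma\le S$. Also, $S^\Gamma=\Lambda(I/d)$ is positive and has trace $d$. By (S1),
$$
\operatorname{Tr}[W^{\otimes\nu}\tau]=\operatorname{Tr}[(W^\Gamma)^{\otimes\nu}\tau^\Gamma]\le\operatorname{Tr}[Y^{\otimes\nu}S]\le\|Y^\Gamma\|_\infty^\nu\|S^\Gamma\|_1=d\,\|Y^\Gamma\|_\infty^\nu .
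$$
Taking $\tau=\rho^{\otimes\nu}$ proves the first claim.

Under the additional hypothesis, $\frac12\|\tau-\rho^{\otimes\nu}\|_1\le\delta<\frac12$ implies $\operatorname{Tr}[W^{\otimes\nu}\tau]\ge1-2\delta$. Therefore
$$
\log d\ge-\nu\log\|Y^\Gamma\|_\infty+\log(1-2\delta),
$$
which proves the second claim. ∎

## II. From sets of Bell labels to states

### A. Sign operators

Put $\sigma(x,z):=(-1)^{x\cdot z}$. On $n$ pairs, the swap equals $\sum_f\sigma(f)\Phi_f$, and $\Phi_0^\Gamma$ is $2^{-n}$ times the swap. Conjugation by Pauli operators on Alice's side commutes with $\Gamma$, so
$$
\Phi_e^\Gamma=2^{-n}\sum_f\sigma(e\oplus f)\Phi_f,\qquad|\Phi_e^\Gamma|=2^{-n}I. \tag{S2}
$$

A *register of size $m\ge0$* consists of $2m+1$ pairs, numbered $0,\dots,2m$. Let $\Delta_m$ project onto the labels with $x_1=\dots=x_{2m}=0$. It is diagonal in the computational basis, so $\Delta_m^\Gamma=\Delta_m$. Define Bell-diagonal operators by their eigenvalues:
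$$
\begin{aligned}
U_m&:\quad(-1)^{x_0+\sum_{i=1}^mz_{2i-1}z_{2i}}\quad\text{on the range of }\Delta_m,\text{ and }0\text{ elsewhere},\\
V_m&:\quad(-1)^{x_0+\sum_{i=1}^mx_{2i-1}x_{2i}+\sum_{i=1}^{2m}x_iz_i}.
\end{aligned}
$$
These are Bell-diagonal versions of the Hadamard and twisted swap operators used for private states in [17]. The sign of $V_m$ is a hidden bit in the sense of [18].

**Lemma S1.** *We have $|U_m|=\Delta_m$, $|V_m|=I$, and $\operatorname{Tr}U_m=\operatorname{Tr}V_m=\operatorname{Tr}[V_m\Delta_m]=0$. Furthermore,*
$$
U_m^\Gamma=2^{-m}V_m,\qquad(\widehat U_m)^\Gamma=2^m\widehat V_m .
$$

**Proof.** The absolute values are immediate. The traces vanish because flipping $x_0$ changes the signs.

The factor on pair $0$ is $Z\otimes Z$, which $\Gamma$ fixes. On pairs $1$ and $2$, Eq. (S2) shows that the partially transposed factor of $U_m$ has eigenvalue
$$
\frac14\sum_{z'\in\{0,1\}^2}(-1)^{z_1'z_2'+x\cdot(z\oplus z')}=\frac12(-1)^{x_1x_2+x\cdot z}
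$$
at the label $(x,z)$. Multiplying $m$ such factors gives the first identity. The second follows from $\|U_m\|_1=4^{m+1}$ and $\|V_m\|_1=4^{2m+1}$. ∎

The states $\widehat\Delta_m\pm\widehat U_m$ are easy to sample: choose $z$ uniformly, set $x_1=\dots=x_{2m}=0$, and solve for $x_0$.

### B. Proof of Proposition 2

On $n_1+n_0$ pairs, define
$$
G:=\sum_{y,f}\sigma(f\oplus g(y))\,\Phi_y\otimes\Phi_f=2^{n_0}\sum_y\Phi_y\otimes\Phi_{g(y)}^\Gamma .
$$
This sign pattern follows the Maiorana–McFarland construction of Boolean functions with flat spectrum [19]. We have $|G|=I$. Since $g$ is injective, the terms of $G^\Gamma=2^{n_0}\sum_y\Phi_y^\Gamma\otimes\Phi_{g(y)}$ have orthogonal supports. Thus $|G^\Gamma|=2^{n_0-n_1}I\otimes\Pi_g$.

Set
$$
W:=G\otimes U_M,\qquad\rho_0:=\widehat I\otimes\widehat I\otimes\widehat\Delta_M,\qquad\rho:=\rho_0+\widehat W .
$$
Since $W$ is traceless, $\rho$ is the maximally mixed state on the $+1$ eigenspace of $W$. To sample it, choose $y$ and $f$ uniformly, and prepare the last register in the state $\widehat\Delta_M+\sigma(f\oplus g(y))\widehat U_M$.

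Lemma S1 gives
$$
|W^\Gamma|=2^{-t}\,I\otimes\Pi_g\otimes I,\qquad|(\widehat W)^\Gamma|=2^{t}\,\widehat I\otimes\widehat\Pi_g\otimes\widehat I. \tag{S3}
$$
For the second identity, note that $\|W\|_1=4^{n_0+n_1+M+1}$, while $\operatorname{Tr}[I\otimes\Pi_g\otimes I]=4^{2n_1+2M+1}=4^t\|W\|_1$.

Since $\rho_0^\Gamma=\rho_0$, we obtain $\|\rho^\Gamma\|_1\le1+2^t$.

If $Y\ge\Pi_g$, then $\pm W^\Gamma\le2^{-t}I\otimes Y\otimes I$. As $\operatorname{Tr}[W\rho]=\|W\|_\infty=1$, Proposition 1 gives the bound on $E_C$.

Finally, if $T\ge\widehat\Pi_g$ and $T^\Gamma\ge0$, then
$$
S:=\rho_0+2^t\,\widehat I\otimes T\otimes\widehat I
$$
satisfies $\pm\rho^\Gamma\le S$ and $S^\Gamma\ge0$. Its trace is $1+2^t\operatorname{Tr}T$. ∎

## III. No-signalling correlations and the PPT cone

In this section we prove Proposition 3.

### A. Fourier form of the no-signalling conditions

For $\alpha,\beta\in\{0,1\}^k$ and a real function $p$ of $(q,a)$, put
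$$
\chi_{\alpha\beta}(q,a):=(-1)^{\alpha\cdot q+\beta\cdot a},\qquad\tilde p(\alpha,\beta):=2^{-k}\sum_{q,a}p(a|q)\chi_{\alpha\beta}(q,a).
$$
Let $\mathcal B$ be the set of $(\alpha,\beta)$ such that $(\alpha_i,\beta_i)=(1,0)$ for some $i$.

The sum $\sum_{a_i}p(a|q)$ is independent of $q_i$ exactly when $\tilde p$ vanishes wherever $(\alpha_i,\beta_i)=(1,0)$. These single-player conditions imply the conditions for all subsets, by summing out players one at a time. Hence $p$ is a no-signalling strategy if and only if
$$
p\ge0,\qquad\tilde p(0,0)=1,\qquad\tilde p|_{\mathcal B}=0. \tag{S4}
$$
For any nonnegative $p$, we have $|\tilde p(\alpha,\beta)|\le\tilde p(0,0)$.

### B. The encoding

Let $s:=\lceil\log(2k/\eta)\rceil$ and $m:=(s+1)k$. To each player assign three registers, of sizes $m$, $m$, and $m+s$. On them, define the following operators and exponents.

| $\alpha\beta$ | $W_{\alpha\beta}$ | $\gamma_{\alpha\beta}$ |
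|---|---|---|
| $00$ | $I\otimes I\otimes\Delta_{m+s}$ | $0$ |
| $01$ | $V_m\otimes I\otimes U_{m+s}$ | $s$ |
| $11$ | $I\otimes V_m\otimes U_{m+s}$ | $s$ |
| $10$ | $V_m\otimes V_m\otimes\Delta_{m+s}$ | $-2m$ |

For strings $\alpha,\beta$, put $W_{\alpha\beta}:=\bigotimes_iW_{\alpha_i\beta_i}$ and $\gamma_{\alpha\beta}:=\sum_i\gamma_{\alpha_i\beta_i}$. These operators act on $k(6m+2s+3)=O(k^2s)$ pairs.

Let $W'_{\alpha\beta}$ be obtained from $W_{\alpha\beta}$ by exchanging $U$ and $V$ in every register. Then
$$
W_{\alpha\beta}^\Gamma=2^{-\gamma_{\alpha\beta}}W'_{\alpha\beta},\qquad(\widehat W_{\alpha\beta})^\Gamma=2^{\gamma_{\alpha\beta}}\widehat{W'}_{\alpha\beta}. \tag{S5}
$$
Both identities follow factor by factor from Lemma S1. Moreover, $|W'_{\alpha\beta}|$ is a tensor product of identities and projectors $\Delta$, so it is fixed by $\Gamma$.

The $W_{\alpha\beta}$ multiply by addition of indices modulo two. Their identity element is the projector $W_{00}$, and all the others are traceless. Consequently, the operators
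$$
\Pi_{q,a}:=4^{-k}\sum_{\alpha,\beta}\chi_{\alpha\beta}(q,a)W_{\alpha\beta}
$$
are mutually orthogonal Bell-diagonal projectors, each of rank $4^{-k}\operatorname{Tr}W_{00}$. For every real function $p$,
$$
2^k\sum_{q,a}p(a|q)\Pi_{q,a}=\sum_{\alpha,\beta}\tilde p(\alpha,\beta)W_{\alpha\beta},\qquad
2^{-k}\sum_{q,a}p(a|q)\widehat\Pi_{q,a}=\sum_{\alpha,\beta}\tilde p(\alpha,\beta)\widehat W_{\alpha\beta}. \tag{S6}
$$
We take
$$
\Pi:=\sum_{q\in\mathcal Q}\sum_{a\in\mathcal A_q}\Pi_{q,a}.
$$

### C. Proof of part (a)

Let $p$ win the game evenly, and define
$$
Y:=2^{k-\mu}\sum_{q,a}p(a|q)\Pi_{q,a},
$$
where $q$ ranges over all of $\{0,1\}^k$. Since $p(a|q)=2^{\mu-k}$ for $q\in\mathcal Q$ and $a\in\mathcal A_q$, we have $Y\ge\Pi$. By (S4)–(S6),
$$
\|Y^\Gamma\|_\infty\le2^{-\mu}\sum_{(\alpha,\beta)\notin\mathcal B}2^{-\gamma_{\alpha\beta}}=2^{-\mu}(1+2^{1-s})^k\le2^{-\mu}e^\eta .\qquad∎
$$

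### D. Proof of part (b)

Let $w(q,a):=1/|\mathcal Q|$ if $q\in\mathcal Q$ and $a\in\mathcal A_q$, and let $w(q,a):=0$ otherwise. Then $\omega$ is the maximum of $\sum wp$ subject to (S4). This linear program is feasible and bounded. By duality, there are real numbers $c_{\alpha\beta}$ such that
$$
h:=2^{-k}\Big(\omega+\sum_{\mathcal B}c_{\alpha\beta}\chi_{\alpha\beta}\Big)\ge w\ge0 .
$$
The Fourier coefficients of $h$ are $\omega$ at $(0,0)$ and $c_{\alpha\beta}$ on $\mathcal B$. Nonnegativity of $h$ therefore gives $|c_{\alpha\beta}|\le\omega$. By (S6),
$$
H:=\omega\widehat W_{00}+\sum_{\mathcal B}c_{\alpha\beta}\widehat W_{\alpha\beta}\ \ge\ 2^{-k}\sum_{q,a}w(q,a)\widehat\Pi_{q,a}=2^{-\mu}\widehat\Pi .
$$
Define
$$
T:=2^\mu\Big(H+\omega\sum_{\mathcal B}2^{\gamma_{\alpha\beta}}\big|\widehat{W'}_{\alpha\beta}\big|\Big)\ \ge\ \widehat\Pi .
$$
By (S5),
$$
2^{-\mu}T^\Gamma=\omega\widehat W_{00}+\sum_{\mathcal B}2^{\gamma_{\alpha\beta}}\Big(c_{\alpha\beta}\widehat{W'}_{\alpha\beta}+\omega\big|\widehat{W'}_{\alpha\beta}\big|\Big)\ge0 .
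$$
Every index in $\mathcal B$ has $\gamma_{\alpha\beta}\le sk-2m$. Hence
$$
\operatorname{Tr}T\le2^\mu\omega\,(1+4^k2^{sk-2m})=2^\mu\omega\,(1+2^{-sk})\le2^\mu\omega e^\eta .\qquad∎
$$

## IV. Hard games that can be won evenly

We use the following form of the result of Kalai, Raz, and Rothblum.

**Theorem S2** ([12]). *For every $\mathcal L\in\mathrm{EXP}$ there is a one-round proof system with polynomially many provers and a polynomial-time verifier. On input $\xi$, the verifier tosses coins $c$, sends a question $q_j(c)$ to prover $j$, and decides from $c$ and the answers. If $\xi\in\mathcal L$, there are functions $f_j$ such that the answers $f_j(q_j(c))$ are accepted for every $c$. If $\xi\notin\mathcal L$, every no-signalling strategy is accepted with probability at most $1/2$.*

**Proof of Proposition 4.** We hide the answers by the three-share method from zero-knowledge proofs [20]. We then split the players using parity boxes [21].

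*The checks.* Write the verifier's decision as a NAND circuit, with one variable per wire. Acceptance of given answers is equivalent to solvability, in the remaining variables, of polynomially many equations over $\mathbb F_2$ of the form
$$
\theta\,uv+w=b(c). \tag{S7}
$$
Here $u,v,w$ are distinct variables, $\theta$ is a constant, and $b(c)$ is a constant or one of the coins. A gate has $\theta=b=1$, and negation uses a wire set to $1$. Equations with $\theta=0$ fix the constants, the coins, and the output.

Replace each variable $u$ by three shares $u_i$, with $i\in\mathbb Z_3$. Give each equation three extra bits $\zeta_i$, and replace it by the three checks
$$
\theta(u_iv_i+u_iv_{i+1}+u_{i+1}v_i)+w_i+\zeta_i+\zeta_{i+1}=b(c). \tag{S8}
$$
Their sum is (S7) for the sums of the shares. Each check is assigned the seven bits displayed in it, even when $\theta=0$, and has $2^6$ solutions. List all the checks, repeating some so that their number $J$ is a power of two.

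*An intermediate game.* Introduce one player for each share and each $\zeta_i$, and one additional player. Let $P\ge8$ be the total number. Each player returns one bit.

The referee chooses $c$ and a position in the list uniformly, and sends both to the additional player. Every other player receives a flag and a string. The flag is $1$ precisely for the seven players of the chosen check. The string is $q_j(c)$ for a share of an answer bit of prover $j$, and is $c$ otherwise. The referee accepts if the check holds and all players outside it answer $0$.

*Completeness.* Suppose that $\xi\in\mathcal L$. For each variable, take $u_0,u_1$ from shared randomness and put $u_2:=u+u_0+u_1$, where $u$ is the value in the honest computation. For each equation, take $\zeta_0$ from shared randomness and define $\zeta_1,\zeta_2$ by (S8) for $i=0,1$. The third check then holds as well. Each player can compute its bit from its string and the shared randomness. It returns this bit if flagged, and $0$ otherwise. The additional player returns $0$.

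Fix $c$ and a check. Any two shares of one variable are independent and uniform, and distinct variables are shared independently. Also, $\zeta_i$ equals $\zeta_0$ plus a function of the shares. Thus $u_i,u_{i+1},v_i,v_{i+1},w_i,\zeta_i$ are independent and uniform. The answers are therefore uniform over the $2^6$ accepted patterns.

*Soundness.* Suppose that $\xi\notin\mathcal L$ and that a no-signalling strategy loses with probability $\delta$. Choose $c$ uniformly and query the strategy with all flags equal to $1$, giving the additional player any fixed question. By no-signalling, the seven players of each check have the same joint distribution as when that check is selected. A union bound shows that all checks hold with probability at least $1-J\delta$. In that event, the sums of the answer shares are accepted by the original verifier.

These sums come from a no-signalling strategy for the original system. Indeed, given any questions $(q_j)_j$, send $(1,q_j)$ to the answer-share players of prover $j$, and send fixed questions to everyone else. When $q_j=q_j(c)$, the answer shares have the distribution just considered. Theorem S2 gives $1-J\delta\le1/2$, so $\delta\ge1/(2J)$.

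*One-bit questions.* Pad all questions to a common length $l$. Replace each player by a group of $l$ players, who each receive one bit of its question. The referee treats the parity of their answers as the answer of the group. A no-signalling strategy for this game induces one for the intermediate game, so soundness is preserved.

For completeness, fix the shared randomness, and extend each honest answer function $f$ arbitrarily to all $l$-bit questions. Let the groups independently use
$$
p(a|q)=2^{1-l}\,\mathbf 1[a_1\oplus\dots\oplus a_l=f(q)].
$$
Summing over any one answer gives a constant, so this is no-signalling. After averaging over the shared randomness, the answers are uniform on the accepted set.

The question tuple determines $c$ and the list position. We have thus obtained a flat game with $k=Pl$ and $\mu=P-6$. Its accepted pairs $(q,a)$ are parametrized bijectively and efficiently by $c$, the list position, the six free bits of the check, and $l-1$ answers from each group. ∎

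## V. Hardness of the PPT entanglement cost

### A. Hard projectors

**Lemma S3.** *For every $\mathcal L\in\mathrm{EXP}$, one can compute from $\xi$, in polynomial time, a circuit for an injection $g:\{0,1\}^{2n_1}\to\{0,1\}^{2n_0}$ and an integer $\lambda$ with $1\le\lambda<n_0-n_1$, such that:*

*(a) If $\xi\in\mathcal L$, some $Y\ge\Pi_g$ has $\|Y^\Gamma\|_\infty\le2^{-\lambda-1}$.*

*(b) If $\xi\notin\mathcal L$, some $T\ge\widehat\Pi_g$ has $T^\Gamma\ge0$ and $\operatorname{Tr}T\le2^{\lambda-1}$.*

**Proof.** Apply Proposition 3, with $\eta=1/(16J)$, to the game of Proposition 4.

We first parametrize the labels in $\Pi_{q,a}$. For player $i$, the third register must lie in the range of $\Delta_{m+s}$, and the eigenvalues of $W_{01}$ and $W_{11}$ must be $(-1)^{a_i}$ and $(-1)^{q_i+a_i}$. These two signs determine the bits $x_0$ of the first two registers. All remaining bits are free. Composing with the circuit of Proposition 4 gives an efficient bijection from the bit strings of a fixed length onto the labels in $\Pi$.

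Let $g$ consist of $j:=8J$ parallel copies of this map. Its input length is even, and $\Pi_g=\Pi^{\otimes j}$. Put $\lambda:=j\mu-2\ge1$. Since $\Pi\le W_{00}$, comparing ranks gives
$$
n_0-n_1\ge jk(m+s)>\lambda .
$$
Now take $j$th tensor powers of the operators in Proposition 3. In case (a), the resulting norm is at most
$$
e^{1/2}2^{-j\mu}\le2^{-\lambda-1}.
$$
In case (b), $\omega\le e^{-1/(2J)}$, so the resulting trace is at most
$$
e^{1/2-4}2^{j\mu}\le2^{\lambda-1}.\qquad∎
$$

### B. Proof of Theorem 1

Apply Proposition 2 to $r$ parallel copies of $g$, with $M=r(n_0-n_1-\lambda)$. Then $t=-r\lambda$. Using $Y^{\otimes r}$ or $T^{\otimes r}$, and $\log(1+u)\le2u$ for $u\ge0$, we find
$$
E_N\le2^{1-r},\qquad\xi\in\mathcal L\Rightarrow E_C\ge r,\qquad\xi\notin\mathcal L\Rightarrow E_\kappa\le2^{1-r}. \tag{S9}
$$
There is a polynomial $C=C(|\xi|)\ge1$ such that $r\le n\le Cr$ and the sampler has at most $Cr$ gates. The sampler can be constructed in time polynomial in $|\xi|$ and $r$.

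Let $r$ be the least perfect square with $r\ge(8C)^{\lceil1/\varepsilon\rceil}$. Then
$$
n^{1-\varepsilon}\le Cr^{1-\varepsilon}\le r/8\le r-1,\qquad Cr\le n^2 . \tag{S10}
$$
Together with (S9), this proves hardness.

For membership in EXP, enumerate the sampler's inputs to obtain $\rho$. Conjugation by $X^xZ^z\otimes X^xZ^z$ fixes $\rho$ and commutes with $\Gamma$. Averaging over these conjugations lets us take $S$ to be Bell-diagonal in the definition of $E_\kappa$. By (S2), $2^{E_\kappa}$ is then the value of a rational linear program of exponential size. By (1), that value is at least $2$ in case (i). It is at most $\sqrt2$ in case (ii). ∎

### C. Proof of Theorem 2

Membership in EXP follows as above. For hardness, take $g$ and $\lambda$ from Lemma S3.

*One block.* Lay out the circuit for $g$ on an $L\times L$ grid, with $L=\operatorname{poly}(|\xi|)$ and an absolute constant number $b_0$ of wire bits per cell. Wires run along rows and columns and cross inside cells. Each wire bit is either an input or a prescribed function of earlier bits in the same or an adjacent cell. Unused bits are prescribed to be zero. Route the $n_0$ two-bit output labels to distinct cells.

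Put $B:=b_0L^2$. Among the $2^B$ assignments of the wire bits, those that obey every prescription correspond bijectively to the inputs $y$ of $g$.

Choose all wire bits independently and uniformly. Let $v_i=1$ if a prescription in cell $i$ is violated, and $v_i=0$ otherwise. Give every cell a further uniform bit $\theta_i$. In each output cell, prepare one pair with a uniform Bell label $f_i$, and let $e_i$ be the label shown by its wire bits. Define
$$
s_i:=(-1)^{\theta_iv_i}\times\begin{cases}\sigma(f_i\oplus e_i)&\text{in an output cell},\\1&\text{otherwise.}\end{cases}
$$
Averaging over the $\theta_i$ removes every assignment with a violation. Thus, by (S2),
$$
\mathbb E\Big[\Phi_f\prod_is_i\Big]=2^{-B-n_0}\Pi_g^\Gamma=2^{2n_1-B-n_0}(\widehat\Pi_g)^\Gamma. \tag{S11}
$$

The integer $M_0:=B+n_0-2n_1-\lambda$ lies between $0$ and $(b_0+1)L^2$, because $B\ge2n_1$ and $\lambda<n_0\le L^2$. Give cell $i$ a register of size $m_i\le b_0+1$, chosen so that $\sum_im_i=M_0$.

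*The lattice.* Tile a square with $r$ independent blocks, where $r$ is a perfect square. Put an independent uniform sign on every edge of the whole grid, stored at one of its endpoints. Let $s_i'$ be $s_i$ times the signs of the edges incident to $i$. Prepare register $i$ in the state $\widehat\Delta_{m_i}+s_i'\widehat U_{m_i}$. This is a lattice noise model with $r\le n\le r\operatorname{poly}(|\xi|)$.

Write $\Delta,U,V$ for the tensor products of $\Delta_{m_i},U_{m_i},V_{m_i}$ over all cells. Expand the product of the register states. Each term selects the set of cells that contribute a factor $\widehat U_{m_i}$. The edge signs average the term to zero unless no edge leaves that set. Since the grid is connected, only the empty set and the full set survive.

By (S11) and Lemma S1, the resulting state satisfies
$$
\rho^\Gamma=\widehat I\otimes\widehat\Delta+2^{-r\lambda}\,\widehat\Pi_g^{\otimes r}\otimes\widehat V .
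$$
In particular, $\|\rho^\Gamma\|_1\le1+2^{-r}$.

If $\xi\notin\mathcal L$, the operator $\widehat I\otimes\widehat\Delta+2^{-r\lambda}T^{\otimes r}\otimes\widehat I$ is feasible for $E_\kappa$ and has trace at most $1+2^{-r}$.

If $\xi\in\mathcal L$, define $W$ by $W^\Gamma:=Y^{\otimes r}\otimes V$. Then $\pm W^\Gamma\le Y^{\otimes r}\otimes I$. Since $\operatorname{Tr}[V\Delta]=0$,
$$
\operatorname{Tr}[W\rho]=2^{-r\lambda}\big(\operatorname{Tr}[Y\widehat\Pi_g]\big)^r\ge2^{-r\lambda}.
$$
Proposition 1 now gives $E_{\rm PPT}(\rho)\ge-r\lambda+r(\lambda+1)=r$.

Thus (S9) holds with $E_{\rm PPT}$ in place of $E_C$. Enlarging the polynomial $C$ and choosing $r$ as before completes the proof. ∎

### D. Consequences for algorithms and formulas

**Proof of Proposition 5.** By the time hierarchy theorem [22], some $\mathcal L\in\mathrm{EXP}$ cannot be decided in deterministic time $O(2^{|\xi|})$. By (S9), for $r\ge4$ an estimate of $E$ with error at most $r/4$ decides whether $\xi\in\mathcal L$.

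With $r$ as in (S10), error $n^{1-\varepsilon}$ suffices, and $n\le|\xi|^a$ for some constant $a$ and all long $\xi$. An algorithm as in the first claim, with $c=1/(2a)$, would decide $\mathcal L$ in time $2^{\sqrt{|\xi|}}\operatorname{poly}(|\xi|)$. This is a contradiction.

For the second claim, choose $a'$ such that $C\le|\xi|^{a'}$ for all long $\xi$, and take $r=4^{\lceil\sqrt{|\xi|}\rceil}$. Then $\log n\ge\sqrt{|\xi|}$, so for long $\xi$,
$$
\frac{n}{(\log n)^{2a'+1}}\le\frac r{\sqrt{|\xi|}}\le\frac r4 .
$$
A polynomial-time estimator with this error would decide $\mathcal L$ in time $2^{O(\sqrt{|\xi|})}$, again a contradiction. Both choices of $r$ are perfect squares, so the argument also applies to the lattice construction. ∎

**Proof of Proposition 6.** Take any $\mathcal L\in\mathrm{EXP}$ and the state constructed in Section V B, so that $D=4^n$. This state is uniform on a set of Bell labels whose size is a power of two. Its matrix entries are therefore integer multiples of $2^{-3n}$. Each entry can be computed in space $\operatorname{poly}(|\xi|)$ by summing over the sampler's inputs.

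We can thus simulate an estimator with workspace $\operatorname{polylog}D$ in polynomial space, recomputing each input bit when it is requested. By (S10), its error is at most $(2n)^{1-\varepsilon}\le r/4$, which decides whether $\xi\in\mathcal L$. Hence EXP $\subseteq$ PSPACE, and the two classes coincide. ∎
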